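# Dual Averaging is Polynomially Faster than SGD and Adam on Convex Problems with a Source Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Modernized Dual Averaging (MDA) resembles SGD with momentum (SGD+M) with a decaying pull toward the initial point. Jelassi and Defazio hypothesized that this pull may explain why MDA succeeds on problems where SGD+M fails. We determine how much it is worth on smooth convex problems with bounded noise variance that satisfy a source condition, which asks for growth in one direction only. After $T$ steps with a suitable constant stepsize, the last iterate of MDA has error $O(T^{-2/3}\log T)$, and the exponent is minimax optimal. Without weight decay, the last iterate of SGD+M has worst-case error $\Omega(T^{-1/2})$, even if its non-negative stepsizes and momentum parameters are chosen in hindsight. The same lower bound holds for Adam without weight decay under any deterministic schedule. We also show that no deterministic schedule with small steps and momentum bounded away from one takes the last iterate of MDA beyond $T^{-2/3}$, even on a fixed quadratic.

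## 1 Introduction

Jelassi and Defazio (2020) introduced MDA and reported that it is competitive with SGD+M in vision and with Adam in language tasks. They showed that dual averaging is SGD on an objective with a decaying $L_2$-penalty centered at the initial point. They proposed this penalty as a possible explanation of their results. Their convergence theorem, however, only recovers the rate of SGD, up to a logarithm.

In this work we ask whether the penalty can improve a convergence rate, and by how much. Smoothness and convexity alone leave no room, since SGD already attains the optimal rate $T^{-1/2}$ (Lan, 2012). We add a *source condition*, the standard regularity assumption of inverse problems and kernel regression. For least squares, this assumption is known to speed up SGD. We show that on general smooth convex objectives it does not improve the worst-case rate of SGD+M or Adam, while it does improve that of MDA.

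The cause is that SGD+M never lowers the weight of a past gradient. Early gradients can push the iterate sideways into a nearly flat valley. Returning along the valley requires a large total stepsize, which accumulates noise. Dual averaging returns by shrinking the weights of the early gradients, and this adds no noise.

### Contributions

All results concern smooth convex objectives with a source condition and an oracle of bounded variance.

- *A lower bound for SGD+M.* For each $T$ we give one problem, in dimension $O(T)$, on which the last iterate of SGD+M without weight decay has error $\Omega(T^{-1/2})$. With high probability, the bound holds for all non-negative stepsize and momentum schedules at once (Theorem 4.1).
- *A lower bound for Adam.* For each $T$, a three-dimensional problem gives the same rate for the last iterates of Adam, RMSprop and AdaGrad, with any deterministic stepsize schedule and no weight decay (Theorem 4.2).
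- *MDA is optimal up to a logarithm.* With its original scaling $\sqrt{k+1}$, constant momentum and a stepsize of order $T^{-2/3}$, MDA has last-iterate error $O(T^{-2/3}\log T)$ (Theorem 3.1).
- *The exact value of forgetting.* Consider stable methods, as defined in Section 2, in which each gradient keeps at least a fraction $\theta$ of its weight. For large $T$, their optimal error is $\Theta(\theta T^{-1/2}+T^{-2/3})$, and dual averaging attains it (Theorem 4.3).
- *A limit for MDA.* On a fixed quadratic, where SGD has error $O(1/T)$, the last iterate of MDA has error $\Omega(T^{-2/3})$. This holds for every deterministic schedule with small steps and momentum bounded away from one (Theorem 4.4).

### Related Work

**Dual averaging.** MDA builds on Nesterov (2009), Xiao (2010) and Nesterov and Shikhman (2015). In the unconstrained non-convex setting, Liu et al. (2025) proved that stochastic dual averaging matches SGD without assuming bounded iterates. With constraints, it can fail to approach stationarity (Anagnostides et al., 2026). Orabona and Pál (2018) separated it from mirror descent in adversarial online learning, for particular time-varying stepsizes. We know of no earlier polynomial separation in unconstrained stochastic optimization that holds against every schedule of SGD+M.

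**Source conditions.** Our assumption is a variational source condition in the sense of Hofmann et al. (2007). The exponent $2/3$ is classical for least squares, where online gradient descent nearly attains it (Ying and Pontil, 2008). Marteau-Ferey et al. (2019) obtain source-dependent rates for explicit regularization with self-concordant losses. Scherzer (1998) observed that a pull toward the initial point lets Landweber iteration exploit a source condition under weaker assumptions on the nonlinearity. Our distance estimate follows his idea. Theorem 4.4 is an analogue of the saturation of Tikhonov regularization (Engl et al., 1996).

**Implicit and explicit regularization.** In linear regression, gradient descent dominates ridge regression (Wu et al., 2025). For general convex losses, its trajectory need not approach the nearest minimizer; see Dauber et al. (2020) for much stronger statements. We turn this effect into a gap in optimization rates. Orthogonal noise was used against adaptive stepsizes by Drori and Shamir (2020). Our last-iterate argument adapts Shamir and Zhang (2013).

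## 2 Forgetting in dual averaging

We minimize $f:\mathbb R^n\to\mathbb R$ from an initial point $x_0$, using stochastic gradients $g_k$ evaluated at $x_k$. Norms are Euclidean, $L$ is the Lipschitz constant of $\nabla f$, and $C$ denotes absolute constants.

**Dual averaging.**

> **Algorithm 1** (Dual averaging with momentum)
>
> **Input:** $z_0=x_0$, stepsizes $\eta_k\ge0$, scalings $\beta_k>0$, parameters $c_k\in(0,1]$. Set $s_{-1}=0$.
>
> For $k=0,\dots,T-1$:
> 1. $s_k=s_{k-1}+\eta_k\beta_kg_k$
> 2. $z_{k+1}=x_0-s_k/\beta_k$
> 3. $x_{k+1}=(1-c_{k+1})x_k+c_{k+1}z_{k+1}$

MDA is the case $\beta_k=\sqrt{k+1}$, with output $x_T$. The case $\beta_k\equiv1$ is the averaging form of SGD+M, with momentum $1-c_k$. As Jelassi and Defazio observed,

$$z_{k+1}=z_k-\eta_kg_k-\gamma_k(z_k-x_0),\qquad \gamma_k=1-\beta_{k-1}/\beta_k. \tag{1}$$

The value of $\gamma_0$ is immaterial because $z_0=x_0$.

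**Connection with SGD.** A *run* is a sequence

$$x_k=x_0-\sum_{j<k}h_{k,j}\,g_j,\qquad h_{k,j}\ge0,\qquad 0\le k\le T.$$

The scalar weights may be chosen in any way. We set $h_{k,j}=0$ for $j\ge k$. A run has *retention* $\theta\in(0,1]$ if

$$h_{l,j}\ge\theta\,h_{k,j}\qquad\text{for all } j \text{ and all } l\ge k.$$

It is *stable* if $\sum_{j\le k}(h_{l,j}-h_{k,j})_+\le1/L$ for all $l>k$.

**Proposition 2.1.**

1. The recursion $m_k=\omega_km_{k-1}+g_k$, $x_{k+1}=x_k-\tau_km_k$, with $m_{-1}=0$ and $\omega_k,\tau_k\ge0$, has retention $1$.
2. Algorithm 1 with $\beta_k\equiv1$ has retention $1$. It is stable if $c_k\ge c$ and $\eta_k\le c/L$ for all $k$.
3. Algorithm 1 with $c_k\equiv1$ and non-decreasing $\beta_k$ has retention $\beta_0/\beta_{T-1}$. It is stable if $\eta_k\le1/L$ for all $k$.

*Proof.* In case 1, each step subtracts a non-negative combination of gradients. In case 2, $h_{k,j}=\eta_j\big(1-\prod_{i=j+1}^k(1-c_i)\big)$. This is non-decreasing in $k$, and $h_{l,j}-h_{k,j}\le\eta_j(1-c)^{k-j}$ for $j\le k$. In case 3, $h_{k,j}=\eta_j\beta_j/\beta_{k-1}$ is non-increasing in $k>j$, so only $j=k$ contributes to the stability sum. ∎

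The condition $\eta\le c/L$ is the stepsize restriction in Theorem 3.1 of Jelassi and Defazio.

## 3 Convergence analysis

**Assumption 1** (Stochastic gradient oracle). Conditionally on the past, $g_k$ has mean $\nabla f(x_k)$ and $\mathbb E\|g_k-\nabla f(x_k)\|^2\le\sigma^2$.

**Assumption 2** (Source condition). The function $f$ is convex and has an $L$-Lipschitz gradient. It has a minimizer $x^*$, with value $f^*$, such that

$$\langle x^*-x_0,\,x^*-x\rangle\le\rho\sqrt{2(f(x)-f^*)}\qquad\text{for all }x. \tag{2}$$

Condition (2) forces $f$ to grow as one moves from $x^*$ back toward $x_0$. It allows $f$ to be arbitrarily flat in orthogonal directions. Here are three examples.

- If $f$ is $\mu$-strongly convex, (2) holds with $\rho=\|x^*-x_0\|/\sqrt\mu$.
- If $f=\frac12\|Ax-b\|^2$ and $x^*-x_0=A^\top w$, it holds with $\rho=\|w\|$.
- Let $f=\frac12\|(b-Ax)_+\|^2$ be the squared hinge loss of a feasible system. Let $x^*$ be the feasible point nearest to $x_0$, with Lagrange multiplier $w\ge0$. The left side of (2) equals $\langle w,b-Ax\rangle$, so (2) holds with $\rho=\|w\|$.

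Taking $x=x_0$ in (2) gives $\|x^*-x_0\|\le\rho\sqrt L$. The usual statistical term in the guarantee for SGD is therefore $\sigma\rho\sqrt{L/T}$.

**Theorem 3.1.** Let Assumptions 1 and 2 hold. Run MDA with $c_k=c\in(0,1]$ and $\eta_k=\eta\in(0,c^4/(2L)]$. Assume that $T\ge2$ and $cT\ge4\log T$. Then

$$\mathbb Ef(x_T)-f^*\le C\left(\frac{\rho^2}{\eta^2T^2}+\eta\sigma^2\right)\log(eT).$$

In particular, if $\sigma,\rho>0$ and $T$ is large enough, the choice $\eta=(\rho/(\sigma T))^{2/3}$ gives error at most $C(\sigma^2\rho/T)^{2/3}\log(eT)$.

The first term is quadratic in $1/(\eta T)$, whereas the corresponding term for SGD is linear. MDA can thus use a smaller stepsize and collect less noise. The proof is in Appendix A.

## 4 Lower bounds

Throughout this section, $L,\rho,\sigma>0$.

### 4.1 The example

For $\epsilon>0$, let $\psi(r)=r^2/2$ on $[0,\epsilon]$ and $\psi(r)=\epsilon r-\epsilon^2/2$ for $r\ge\epsilon$. For $x=(u,v,y)\in\mathbb R\times\mathbb R\times\mathbb R^d$, define

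$$f(u,v,y)=\tfrac12u_+^2+\tfrac12\big(u-v-\tfrac12\big)_+^2+\psi(|v|)+\psi(\|y\|),\qquad x_0=(1,0,0). \tag{3}$$

This function is convex, has a $3$-Lipschitz gradient, and attains its minimum $0$ at $x^*=0$. The left side of (2) is $u\le\sqrt{2f}$. So Assumption 2 holds with $L=3$ and $\rho=1$, for every $\epsilon$ and $d$.

The second term of (3) pushes $v$ away from zero while $u$ decreases. The third term pulls $v$ back with force at most $\epsilon$. A method that waits for this force accumulates noise in $y$.

### 4.2 SGD with momentum

**Theorem 4.1.** For every $L,\rho,\sigma$ and $T\ge1$, there is a problem in dimension $16T+2$, with additive Gaussian noise, that satisfies Assumptions 1 and 2 and has the following property. With probability at least $1-e^{-T/2}$, simultaneously for all $\theta\in(0,1]$ and all runs with retention $\theta$,

$$f(x_T)-f^*\ \ge\ \frac{\theta\,\sigma\rho}{1000}\sqrt{\frac LT}-\frac{\sigma^2}{LT}.$$

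If the run is also stable, the same bound holds at every convex combination of $x_0,\dots,x_T$.

With $\theta=1$, this covers SGD+M with any line search, clipping rule or scalar adaptive stepsize that keeps the coefficients non-negative. The weights may even depend on $f$ and on future noise. The proof is in Appendix B.1.

### 4.3 Adam

Fix $\omega\in[0,1)$ and deterministic functions $\tau_k\ge0$. Consider the method with $m_{-1}=0$ and coordinate-wise update

$$m_k=\omega m_{k-1}+g_k,\qquad x^{(i)}_{k+1}=x^{(i)}_k-\tau_k\big(|g^{(i)}_0|,\dots,|g^{(i)}_k|\big)\,m^{(i)}_k. \tag{4}$$

This form includes Adam (Kingma and Ba, 2015), RMSprop, AdaGrad and SGD+M, with constant momentum and any deterministic stepsize schedule.

**Theorem 4.2.** For every $T\ge1$, there is a problem on $\mathbb R^3$ satisfying Assumptions 1 and 2 with $L=3$, $\rho=1$ and $\sigma^2=12$, on which every method (4) has

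$$\mathbb Ef(x_T)-f^*\ge\frac1{1440\sqrt T}-\frac1{8T}.$$

The proof is in Appendix B.2. In both theorems the problem depends on $T$ but not on the method. By Theorem 3.1, MDA has error $O(T^{-2/3}\log T)$ on the same problems.

### 4.4 How much forgetting is needed

Consider algorithms that access $f$ only through the oracle, always produce a stable run with retention $\theta$, and return a convex combination of their iterates. Let $\mathcal E_T(\theta)$ be their best worst-case expected error under Assumptions 1 and 2, over all dimensions.

**Theorem 4.3.** Assume that $T\ge\max\{\sigma^2/(L^3\rho^2),\,4L^3\rho^2/\sigma^2\}$. Uniformly in $\theta\in(0,1]$, and up to absolute constants,

$$\mathcal E_T(\theta)\ \asymp\ \theta\,\sigma\rho\sqrt{\frac LT}+\left(\frac{\sigma^2\rho}{T}\right)^{2/3}.$$

Algorithm 1 with $c_k\equiv1$, affine $\beta_k$ and a weighted average as output attains this bound. Moreover, every algorithm that makes $T$ oracle calls has worst-case expected error at least $\frac1{21}(\sigma^2\rho/T)^{2/3}$.

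Among these methods, reaching the minimax rate therefore requires shrinking the weight of some gradient by a factor of order $T^{1/6}$. That factor also suffices. The proof is in Appendix C.

### 4.5 The limit of MDA

**Theorem 4.4.** Let $f(x)=\frac\mu2x^2$ on $\mathbb R$, $x_0=R>0$ and $\rho=R/\sqrt\mu$. Let $g_k=\mu x_k+\xi_k$, where the $\xi_k$ are independent and centered with variance $\sigma^2$. Run MDA for $T\ge2$ steps with any deterministic schedules satisfying $c_k\in[c,1]$ and $0\le\eta_k\le c/(4\mu)$, where $c>0$. Then

$$\mathbb Ef(x_T)\ge\frac{c^2}{C}\min\left\{\mu R^2,\ \Big(\frac{\sigma^2\rho}{T}\Big)^{2/3}\right\}.$$

On this problem, SGD with stepsizes $1/(\mu(k+1))$ has error $\sigma^2/(2\mu T)$. So each of MDA and SGD is polynomially faster than the other on some problems. Averaged SGD always attains $O(T^{-1/2})$ under our assumptions. Hence, on any subclass containing this quadratic, these MDA schedules gain at most a factor of order $T^{1/6}$ over it. The proof is in Appendix D.

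## 5 Tips for usage

The following points apply to the convex setting studied here.

- The gain needs a stepsize of order $T^{-2/3}$. With the stepsize $T^{-1/2}$ analyzed by Jelassi and Defazio, the noise term dominates Theorem 3.1.
- A well-tuned schedule for SGD+M cannot replace the pull toward $x_0$. Explicit weight decay toward $x_0$ is a different matter, since by (1) it is itself dual averaging. Theorem 4.1 then limits the gain in terms of the retention.
- On well-conditioned quadratics the pull is harmful, and annealing the stepsize within the range of Theorem 4.4 does not remove the harm.

## 6 Conclusion

On smooth convex problems with a source condition, the implicit regularization of MDA improves the worst-case exponent from $1/2$ to the optimal $2/3$. This proves a convex version of the hypothesis of Jelassi and Defazio and identifies the size of the effect. It does not establish that the same mechanism operates in neural networks. We also leave open whether the logarithm in Theorem 3.1 is necessary.

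## A Convergence analysis of MDA

### A.1 Notations and useful inequalities

Let $\eta_k=\eta\le c^4/(2L)$ and $c_k=c$. We treat two cases together:

- $\beta_k=\sqrt{k+1}$;
- $c=1$, and $\beta_k$ is affine and non-decreasing with $\beta_0=1$ and $\beta_1\le3/2$.

Set $\beta_{-1}=2\beta_0-\beta_1$. In both cases $(\beta_k)_{k\ge-1}$ is concave and $0\le\gamma_k\le1/2$. Define

$$\Delta(x)=f(x)-f^*,\qquad \ell(x)=\langle x^*-x_0,x^*-x\rangle,\qquad \alpha_k=\gamma_k/\eta,$$

$$q(x)=\tfrac12\|x-x_0\|^2-\tfrac12\|x^*-x_0\|^2=\tfrac12\|x-x^*\|^2-\ell(x),\qquad \phi_k=\Delta+\alpha_kq.$$

Let $\delta_k=z_{k+1}-z_k$, $b_k=z_{k+1}-x_k$ and $b_{-1}=0$. Finally, put

$$K=\frac{(1-c)L}{2c},\qquad M_k=\frac L{2c}\|b_k\|^2-\frac1{4\eta}\|\delta_k\|^2.$$

All iterates have finite second moments, by induction.

**Bound on the momentum terms.** Since $b_k=(1-c)b_{k-1}+\delta_k$, convexity of the squared norm gives

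$$\|b_k\|^2\le(1-c)\|b_{k-1}\|^2+\|\delta_k\|^2/c.$$

In both cases $\sum_{i\ge0}\beta_{j+i}^2(1-c)^i\le\beta_j^2/c^2$. In the first case, this follows from $\beta_{j+i}^2\le(1+i)\beta_j^2$. Unrolling the recursion gives

$$\sum_{k<n}\beta_k^2\|b_k\|^2\le\frac1{c^3}\sum_{k<n}\beta_k^2\|\delta_k\|^2,$$

$$\sum_{k=j}^{n-1}\|b_k\|^2\le(n-j)(1-c)\|b_{j-1}\|^2+\frac1{c^2}\sum_{k=j}^{n-1}\|\delta_k\|^2.$$

By the stepsize restriction,

$$\sum_{k<n}\beta_k^2M_k\le0,\qquad \sum_{k=j}^{n-1}M_k\le(n-j)K\|b_{j-1}\|^2. \tag{5}$$

**One step.** Let $p$ be a square-integrable point determined before $g_k$ is drawn. Equation (1) is equivalent to $(1-\gamma_k)\delta_k+\gamma_k(z_{k+1}-x_0)=-\eta g_k$. Taking the inner product with $z_{k+1}-p$ gives

$$\langle g_k,z_{k+1}-p\rangle+\alpha_k\big(q(z_{k+1})-q(p)\big)=\frac{(1-\gamma_k)\|z_k-p\|^2-\|z_{k+1}-p\|^2-(1-\gamma_k)\|\delta_k\|^2}{2\eta}.$$

Convexity and smoothness give

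$$f(z_{k+1})-f(p)\le\langle\nabla f(x_k),z_{k+1}-p\rangle+\tfrac L2\|b_k\|^2.$$

Let $\xi_k=g_k-\nabla f(x_k)$. The point $z_{k+1}+\eta\xi_k$ is determined by the past, so $-\mathbb E\langle\xi_k,z_{k+1}-p\rangle\le\eta\sigma^2$. Define

$$V_{k+1}=\mathbb E\big[\phi_k(z_{k+1})+K\|b_k\|^2\big].$$

Combining these facts with $K+L/2=L/(2c)$ and $\gamma_k\le1/2$, we obtain

$$V_{k+1}-\mathbb E\phi_k(p)\le\frac{(1-\gamma_k)\mathbb E\|z_k-p\|^2-\mathbb E\|z_{k+1}-p\|^2}{2\eta}+\eta\sigma^2+\mathbb EM_k. \tag{6}$$

**Using the source condition.** Let $r_k=\mathbb E\|z_k-x^*\|^2$ and

$$W_{k+1}=V_{k+1}-\tfrac{\alpha_k}2r_{k+1}+\alpha_k^2\rho^2.$$

By (2), $\alpha_k\ell\le\Delta/2+\alpha_k^2\rho^2$. Therefore

$$W_{k+1}\ge\tfrac12\mathbb E\Delta(z_{k+1})\ge0. \tag{7}$$

With $p=x^*$, inequality (6) becomes

$$W_{k+1}\le\frac{(1-\gamma_k)r_k-(1+\gamma_k)r_{k+1}}{2\eta}+\eta\sigma^2+\alpha_k^2\rho^2+\mathbb EM_k.$$

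Concavity of $\beta_k$ gives

$$\beta_k^2(1+\gamma_k)=\beta_k(2\beta_k-\beta_{k-1})\ge\beta_k\beta_{k+1}=\beta_{k+1}^2(1-\gamma_{k+1}).$$

We multiply by $\beta_k^2$ and sum. Using (5) and $r_0\le L\rho^2$, for every $n\ge1$,

$$\sum_{k<n}\beta_k^2W_{k+1}+\frac{\beta_{n-1}^2r_n}{2\eta}\le\frac{L\rho^2}{2\eta}+\eta\sigma^2\sum_{k<n}\beta_k^2+\frac{\rho^2}{\eta^2}\sum_{k<n}(\beta_k-\beta_{k-1})^2. \tag{8}$$

### A.2 Proof of Theorem 3.1

Now $\beta_k=\sqrt{k+1}$. Set

$$B_n=\Big(\frac{\rho^2}{\eta^2n^2}+\eta\sigma^2\Big)\log(en).$$

We first show that $\mathbb E\Delta(z_n)\le CB_n$ for every $n\ge1$.

**Bound on averages.** The last sum in (8) is at most $(2+\log n)/4$, and $L\le1/(2\eta)$. Hence

$$\sum_{j=1}^njW_j\le Cn^2B_n,\qquad r_n\le C\eta nB_n.$$

With (7), this proves the claim for $n\le2$.

Let $n\ge3$ and $j_0=\lceil n/2\rceil$. For $j_0\le j\le n$, we have $B_j\le4B_n$ and $\alpha_{j-1}\le1/(\eta j)$. Thus $V_j\le W_j+CB_n$. It follows that the averages of $V_j$ and of $\mathbb E\Delta(z_j)$ over $j_0\le j\le n$ are at most $CB_n$.

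**From averages to the last iterate.** Fix $j_0\le j<n$. The map $t\mapsto1-\sqrt{1-t}$ is increasing and $1$-Lipschitz on $[0,1/2]$. So for $j\le k<n$,

$$0\le\alpha_{j-1}-\alpha_k\le\frac1\eta\Big(\frac1j-\frac1n\Big)\le\frac{2(n-j)}{\eta n^2}.$$

Since $-q\le\ell\le\rho\sqrt{2\Delta}$,

$$\phi_k(z_j)\le\phi_{j-1}(z_j)+\frac{2(n-j)\rho}{\eta n^2}\sqrt{2\Delta(z_j)}.$$

Sum (6) over $k=j,\dots,n-1$ with $p=z_j$. The distance terms have a non-positive sum. Writing $S_j=\frac1{n-j+1}\sum_{i=j}^nV_i$ and using (5), we get

$$S_{j+1}\le V_j+e_j,\qquad e_j=\eta\sigma^2+\frac{2(n-j)\rho}{\eta n^2}\sqrt{2\mathbb E\Delta(z_j)}.$$

Because $(n-j+1)S_j=V_j+(n-j)S_{j+1}$, this implies $S_{j+1}\le S_j+e_j/(n-j+1)$. Consequently,

$$V_n=S_n\le S_{j_0}+\eta\sigma^2\log(en)+\frac2n\sum_{j=j_0}^{n-1}\frac{\rho}{\eta n}\sqrt{2\mathbb E\Delta(z_j)}\le CB_n.$$

The last step uses the arithmetic–geometric mean inequality and the bound on averages. By (7), $\mathbb E\Delta(z_n)\le2V_n+2\alpha_{n-1}^2\rho^2\le CB_n$.

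**Finalizing the bound.** The point $x_T$ is a convex combination of $z_0,\dots,z_T$. The indices $n<T/2$ have total weight at most $(1-c)^{T/2}\le T^{-2}$. Each of them has expected error at most $CT^2B_T$, including $n=0$ because $\Delta(x_0)\le L^2\rho^2/2$. The remaining indices have expected error at most $CB_T$. Convexity of $f$ completes the proof. ∎

## B Lower bounds for SGD+M and Adam

For a run on the function (3), write $x_k=(u_k,v_k,y_k)$ and

$$a_k=\big(u_k-v_k-\tfrac12\big)_+,\qquad H_k=\sum_jh_{k,j},\qquad D_k=\sum_jh_{k,j}a_j.$$

We have $\partial_uf(x_k)=(u_k)_++a_k$, $|\partial_vf(x_k)+a_k|\le\epsilon$ and $\|\nabla_yf\|\le\epsilon$. Also $\psi(r)\ge\epsilon r-\epsilon^2/2$ for all $r\ge0$.

Let $k_0$ be the first index with $u_k-v_k<3/4$, or $\infty$ if there is none. For $k<k_0$, we have $a_k\ge1/4$ and hence $f(x_k)\ge1/32$.

### B.1 Proof of Theorem 4.1

The statement is invariant under rescaling $x$ and $f$, so assume that $L=3$ and $\rho=1$. Take (3) with $d=16T$ and $\epsilon=\sigma/(4\sqrt T)$. Let $g_k=\nabla f(x_k)+(0,0,\zeta_k)$, where the $\zeta_k\sim\mathcal N(0,\frac{\sigma^2}dI)$ are independent.

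It suffices to prove that $f\ge\theta\epsilon/120-\epsilon^2$ at the output. This holds automatically whenever $f\ge1/32$.

**Bound on the noise.** The smallest singular value of a $d\times T$ standard Gaussian matrix is at least $\sqrt d-\sqrt T-t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Take $t=\sqrt T$. With probability at least $1-e^{-T/2}$,

$$\Big\|\sum_jh_j\zeta_j\Big\|\ge\frac\sigma2\|h\|\ge2\epsilon\sum_jh_j\qquad\text{for all }h\in\mathbb R_+^T.$$

We work on this event, and the rest of the proof is deterministic. Let $\hat x=(\hat u,\hat v,\hat y)=\sum_k\pi_kx_k$ be any convex combination, and let $\hat H=\sum_k\pi_kH_k$. Since $\|\nabla_yf\|\le\epsilon$,

$$\|\hat y\|\ge2\epsilon\hat H-\epsilon\hat H=\epsilon\hat H. \tag{9}$$

**Bound on the sideways displacement.** For every $k$, we have $u_k\le1$ and $|v_k-D_k|\le\epsilon H_k$. In particular $v_k\ge-\epsilon H_k$.

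For $j<k_0$, we have $(u_j)_+\le1\le4a_j$, so $\partial_uf(x_j)\le5a_j$. If $k_0\le T$, then

$$\tfrac14<1-u_{k_0}+v_{k_0}\le6D_{k_0}+\epsilon H_{k_0}.$$

For $k\ge k_0$, retention gives $D_k\ge\theta D_{k_0}$ and $H_k\ge\theta H_{k_0}$. Hence $\theta/4\le6D_k+\epsilon H_k$, and so

$$24v_k+28\epsilon H_k\ge\theta\qquad(k\ge k_0). \tag{10}$$

**The last iterate.** If $T<k_0$, then $f(x_T)\ge1/32$. Otherwise (9) and (10) give $|v_T|+\|y_T\|\ge\theta/28$. Therefore $f(x_T)\ge\theta\epsilon/28-\epsilon^2$.

**Averages of a stable run.** Fix $k\ge1$. Let $i<k$ be the last index with $\partial_uf(x_i)>0$. Such an index exists because $\partial_uf(x_0)>0$. Either $u_i>0$ or $u_i>v_i+1/2$. In both cases,

$$u_i\ge-\epsilon H_i\ge-\epsilon H_k/\theta.$$

Similarly, $0\le\partial_uf(x_j)\le3/2+\epsilon H_k/\theta$ for all $j\le k$. By stability,

$$u_k=u_i-\sum_{j\le i}(h_{k,j}-h_{i,j})\,\partial_uf(x_j)\ge-\frac12-\frac{4\epsilon H_k}{3\theta}.$$

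Together with (10), this shows that for $k\ge k_0$,

$$\theta u_k+24v_k+30\epsilon H_k\ge\theta/2. \tag{11}$$

Inequality (11) also holds for $k<k_0$, because then $u_k\ge3/4+v_k$ and $v_k\ge-\epsilon H_k$.

Averaging (11) and applying (9) gives $\theta\hat u+30(|\hat v|+\|\hat y\|)\ge\theta/2$. If $\hat u\ge1/4$, then $f(\hat x)\ge1/32$. Otherwise $|\hat v|+\|\hat y\|\ge\theta/120$, and $f(\hat x)\ge\theta\epsilon/120-\epsilon^2$. ∎

### B.2 Proof of Theorem 4.2

Take (3) with $d=1$ and $\epsilon=1/(2\sqrt T)$. We use the familiar device of an oracle whose coordinates have constant magnitude. Let the $U_k^{(i)}$ be independent and uniform on $[-1,1]$, and set

$$g_k^{(i)}=\begin{cases}2\,\mathrm{sign}\big(U_k^{(i)}+\partial_if(x_k)/2\big)&\text{if }|\partial_if(x_k)|\le2,\\ \partial_if(x_k)&\text{otherwise.}\end{cases}$$

This oracle is unbiased and has variance at most $4$ in each coordinate.

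**Reduction to deterministic weights.** Let $\bar\tau_k=\tau_k(2,\dots,2)$. Consider the run with weights $h_{k,j}=\sum_{i=j}^{k-1}\bar\tau_i\omega^{i-j}$, driven by the same variables $U$. It has retention $1$.

Its $y$-coordinate always agrees with that of (4), because $|\partial_yf|\le\epsilon$ and $\partial_yf$ depends only on $y$. All its coordinates agree with (4) as long as every partial derivative has stayed in $[-2,2]$. We analyze this run.

Put $\lambda=2(\sum_jh_{T,j}^2)^{1/2}$. By Cauchy–Schwarz, $\epsilon H_k\le\epsilon H_T\le\lambda/4$.

**Large weights: $\lambda\ge1/180$.** We have $\mathbb E|g_j^{(y)}-2\,\mathrm{sign}\,U_j^{(y)}|\le\epsilon$. Khintchine's inequality states that $\mathbb E|\sum_jh_j\varsigma_j|\ge\|h\|/\sqrt2$ for independent uniform signs $\varsigma_j$. Thus

$$\mathbb E|y_T|\ge\lambda/\sqrt2-\epsilon H_T\ge\lambda/4.$$

It follows that $\mathbb Ef(x_T)\ge\epsilon/720-\epsilon^2/2$.

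**Small weights: $\lambda<1/180$.** Let $\xi_j=g_j-\nabla f(x_j)$. By Kolmogorov's maximal inequality, with probability at least $1/2$, all partial sums of $\sum_jh_{T,j}\xi_j$ have $u$- and $v$-coordinates bounded by $2\lambda$ in absolute value. We work on this event.

For fixed $k$, we can write $h_{k,j}=\kappa_jh_{T,j}$ for $j<k$, with $1\ge\kappa_0\ge\kappa_1\ge\dots\ge0$. If $\omega=0$, take $\kappa_j=1$. Otherwise take $\kappa_j=1-A_k/A_j$, where $A_j=\sum_{i=j}^{T-1}\bar\tau_i\omega^i$, and take $\kappa_j=0$ when $A_j=0$. By summation by parts, the same two coordinates of $\sum_jh_{k,j}\xi_j$ are bounded by $2\lambda$.

With $\nu=1/60$, we therefore have for all $k$

$$\Big|u_k-1+\sum_jh_{k,j}\big((u_j)_++a_j\big)\Big|\le\nu,\qquad|v_k-D_k|\le\nu.$$

Hence $u_k\le1+\nu$ and $a_k\le1/2+2\nu$. All partial derivatives then lie in $[-2,2]$, so the run coincides with (4).

If $T<k_0$, then $f(x_T)\ge1/32$. Otherwise, $(u_j)_+\le5a_j$ for $j<k_0$, and so

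$$\tfrac14<1-u_{k_0}+v_{k_0}\le7D_{k_0}+2\nu.$$

This gives $v_T\ge D_{k_0}-\nu\ge1/100$, and thus $f(x_T)\ge\epsilon/100-\epsilon^2/2$.

The event has probability at least $1/2$ and $f\ge0$. So again $\mathbb Ef(x_T)\ge\epsilon/720-\epsilon^2/2$, which is the stated bound. ∎

## C Proof of Theorem 4.3

Put $N=L^3\rho^2T/\sigma^2$. The assumption on $T$ says that $1\le N\le T^2/4$. Note that

$$\sigma\rho\sqrt{L/T}=L^2\rho^2N^{-1/2},\qquad(\sigma^2\rho/T)^{2/3}=L^2\rho^2N^{-2/3},\qquad\sigma^2/(LT)=L^2\rho^2N^{-1}.$$

**Lower bound for all algorithms.** This is a standard two-point argument. Let $\mu=(\sigma^2/(4T\rho^2))^{1/3}\le L$ and $x_0=0$. The functions $f_\pm(x)=\frac\mu2(x\mp\rho\sqrt\mu)^2$ on $\mathbb R$ satisfy Assumption 2.

Add $\mathcal N(0,\sigma^2)$ noise to their gradients. The Kullback–Leibler divergence between the two transcripts is $2T\mu^3\rho^2/\sigma^2=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

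For one of the two functions, the output therefore fails to have the sign of the minimizer with probability at least $1/4$. Its expected error is then at least $\mu^2\rho^2/8\ge\frac1{21}(\sigma^2\rho/T)^{2/3}$.

**Lower bound with retention $\theta$.** Theorem 4.1 and $1-e^{-T/2}\ge1/3$ give

$$\frac{\theta\sigma\rho}{1000}\sqrt{\frac LT}\le3\mathcal E_T(\theta)+\frac{\sigma^2}{LT}.$$

Since $N\ge1$, the last term is at most $(\sigma^2\rho/T)^{2/3}\le21\mathcal E_T(\theta)$. This proves the lower bound.

**Upper bound.** Let $\vartheta=\max\{\theta,N^{-1/6}\}$. Run Algorithm 1 with

$$c_k=1,\qquad\beta_k=1+\Big(\frac1\vartheta-1\Big)\frac kT,\qquad\eta=\frac{\vartheta\rho}{\sigma}\sqrt{\frac LT}.$$

Then $\eta L=\vartheta\sqrt N/T\le1/2$. Also $\beta_1\le3/2$, since $1/\vartheta\le(T/2)^{1/3}$. By Proposition 2.1, the run is stable and has retention $\theta$.

Return $\hat x=\sum_{k<T}\beta_k^2x_{k+1}/\sum_{k<T}\beta_k^2$. Since $T\ge2$ and $\beta_k\ge k/(\vartheta T)$,

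$$\sum_{k<T}\beta_k^2\ge\frac T{8\vartheta^2},\qquad\sum_{k<T}(\beta_k-\beta_{k-1})^2\le\frac1{\vartheta^2T}.$$

By (7), (8) and convexity,

$$\mathbb E\Delta(\hat x)\le\frac{8\vartheta^2L\rho^2}{\eta T}+2\eta\sigma^2+\frac{16\rho^2}{\eta^2T^2}=L^2\rho^2\Big(\frac{10\vartheta}{\sqrt N}+\frac{16}{\vartheta^2N}\Big)\le\frac{26L^2\rho^2\vartheta}{\sqrt N}.$$

The last inequality uses $\vartheta^3\ge N^{-1/2}$. The right side is at most $26$ times the claimed rate. ∎

## D Proof of Theorem 4.4

Let $m\ge1$ be the smallest integer such that $\mu\sum_{k=T-m}^{T-1}\eta_k\ge1/16$ or $m\ge T/2$. Call $\{T-m,\dots,T-1\}$ the window.

The sum of $\mu\eta_k$ over the window is at most $5/16$. Without its first term, the sum is less than $1/16$. For $k$ in the window, we have $k\ge1$, $k+1\ge T/2$ and $\gamma_k\ge1/(2T)$.

**Bound on the bias.** Let $\bar z_k=\mathbb Ez_k$ and $\bar x_k=\mathbb Ex_k$. By (1),

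$$\bar z_{k+1}=\bar z_k+\gamma_k(R-\bar z_k)-\mu\eta_k\bar x_k.$$

We claim that $0\le\bar x_k\le2\bar z_k\le2R$ for all $k$. This holds at $k=0$. If it holds at $k$, then $\bar z_{k+1}\le R$ and

$$\bar z_{k+1}\ge(1-2\mu\eta_k)\bar z_k+\gamma_k(R-\bar z_k)\ge(1-c/2)\bar z_k. \tag{12}$$

Since $c_{k+1}\ge c$, we have $2(1-c_{k+1})\le(2-c_{k+1})(1-c/2)$. Thus $(1-c_{k+1})\bar x_k\le(2-c_{k+1})\bar z_{k+1}$, which gives $0\le\bar x_{k+1}\le2\bar z_{k+1}$. This proves the claim.

The product of the factors $1-2\mu\eta_k$ over any part of the window is at least $3/8$. If $\bar z_k\ge R/2$ at some index of the window, then (12) gives $\bar z_T\ge3R/16$. Otherwise each term $\gamma_k(R-\bar z_k)$ in the window is at least $R/(4T)$. In both cases $\bar z_T\ge3Rm/(32T)$, and so

$$\bar x_T\ge\frac{3cRm}{32T}. \tag{13}$$

If $m\ge T/2$, this already proves the theorem.

**Bound on the variance.** Suppose that $m<T/2$, so that $\mu\sum\eta_k\ge1/16$ over the window. Fix $k$ in the window. The coefficient of $\xi_k$ in $x_T$ is $-\eta_kQ_T$, where $P_{k+1}=1$, $Q_{k+1}=c_{k+1}$ and

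$$P_{i+1}=(1-\gamma_i)P_i-\mu\eta_iQ_i,\qquad Q_{i+1}=(1-c_{i+1})Q_i+c_{i+1}P_{i+1}.$$

By induction on $i\le T$, both sequences lie in $[0,1]$ and

$$P_i\ge\sqrt{(k+1)/i}-\mu\sum_{l=k+1}^{i-1}\eta_l\ge\frac1{\sqrt2}-\frac1{16}\ge\frac12.$$

Hence $Q_T\ge c/2$. By independence and Cauchy–Schwarz,

$$\mathrm{Var}(x_T)\ge\frac{c^2\sigma^2}4\sum_{k=T-m}^{T-1}\eta_k^2\ge\frac{c^2\sigma^2}{1024\,\mu^2m}.$$

**Finalizing the bound.** Combine this with (13) and apply the weighted arithmetic–geometric mean inequality:

$$\mathbb Ef(x_T)\ge\frac{c^2}C\Big(\frac{\mu R^2m^2}{T^2}+\frac{\sigma^2}{\mu m}\Big)\ge\frac{c^2}C\Big(\frac{\sigma^2R}{\sqrt\mu\,T}\Big)^{2/3}.$$

Since $\rho=R/\sqrt\mu$, this is the stated bound. ∎
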